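# The Price of Overshooting the Interaction Order in SALSA

Claude

*Autonomous unpublished manuscript*

## Abstract

SALSA is kernel ridge regression with an additive kernel whose order $m$ is chosen by the user. Its published risk bound grows like $D^{2m}$ in the dimension $D$. We determine the true dependence when the regression function has order $d\le m$. For Matérn-$\nu$ base kernels and fixed $m$, we give upper and lower bounds on the worst-case risk that match up to logarithms. With optimal bandwidth and ridge, the large-sample risk is

$$\Big(\frac{D^{\kappa}}{n}\Big)^{\frac{2\nu+1}{2\nu+2}},\qquad \kappa=d+\frac{2\nu}{2\nu+1}\min\{m-d,\ (\nu-1)_+(d-1)\}.$$

Superfluous orders are therefore free for rough kernels. For smooth kernels each one costs a power of $D$, until the cost saturates. When $m$ grows with $D$, we also locate the sample size at which learning begins. With Gaussian base kernels, a monomial of degree $s$ in $d$ variables needs about $D^dm^{s-d}$ samples.

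## 1 Introduction

Consider estimating $f_*(x)=\mathbb E[Y|X=x]$ from $n$ independent observations in $D$ dimensions. A function has *order $d$* if it is a sum of functions of $d$ coordinates each. Kandasamy and Yu [1] fit such functions by kernel ridge regression (KRR) with an elementary symmetric polynomial (ESP) of one-dimensional kernels. They call the method SALSA. For a fit of order $m$ with Matérn-$\nu$ base kernels, their rate reads $D^{2m}n^{-(2\nu+1)/(2\nu+2)}$, up to logarithms.

The true order is rarely known. Taking $m<d$ leaves a bias that never disappears, and the bound above suggests that taking $m>d$ is very expensive. However, a wide bandwidth also suppresses high-order interactions, so tuning might undo an overshoot. We determine how much it can undo. Our contributions are the following.

1. For fixed $m$, we characterise the worst-case risk as a function of $n$, $D$, the bandwidth and the ridge (Theorem 1).
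2. We deduce the exact exponent of $D$ under optimal tuning (Theorem 2). This is the limit to which the rate in [1] can be improved for these kernels.
3. For growing $m$, we find the sample size needed for constant accuracy, up to constant factors over a wide range of $m$ (Theorem 3). This covers the Gaussian base kernel used in the experiments of [1].
4. We show that a one-parameter change to the base kernel removes the penalty in Theorem 2 (Proposition 4).

### Related Work

ESP kernels were used for Gaussian processes by Duvenaud et al. [2]. The exponent of $n$ for tensor product ANOVA models goes back to Lin [3]. Bhattacharya et al. [4] give minimax rates in diverging dimension for interaction models of a given order. Such rates do not describe what a misspecified kernel loses.

The closest lower bounds for KRR are the polynomial approximation barriers for rotation-invariant kernels of Ghorbani et al. [5] and Donhauser et al. [6]. Zhou et al. [7] obtain large-dimensional rates for a class of product kernels, and Sanz-Alonso [8] obtains two-sided bounds for Matérn regression that are uniform in the lengthscale. Barthelmé et al. [9] show, for a fixed sample, that kernel smoothness governs the wide-bandwidth limit. Ruan et al. [10] find an advantage of Laplace over Gaussian kernels in feature selection. We know of no earlier result that determines the risk as a function of the fitted order.

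Several of our tools are borrowed. The leave-one-out analysis follows [11, 12, 13]. The idea that high-degree features act as an implicit ridge appears in [5, 6], and our decoupling argument follows [14].

## 2 Preliminaries

Let $X\in[-1,1]^D$ and $Y\in[-1,1]$. The base kernel with bandwidth $h$ is
$$k_h(x,y)=\mathbb E\,e^{\mathrm i\omega(x-y)},\qquad \omega=\omega_0/h .$$
For the Matérn-$\nu$ kernel, $\omega_0$ has density proportional to $(1+\omega_0^2)^{-\nu-1/2}$. For the Gaussian kernel it is standard normal. The base kernel is Matérn unless stated otherwise.

Let $U$ be a uniformly random $m$-subset of $[D]$. The normalised ESP kernel and the SALSA estimate are
$$K(x,y)=\mathbb E_U\prod_{i\in U}k_h(x_i,y_i),\qquad \hat f=\arg\min_f\ \frac1n\sum_{b=1}^n(Y_b-f(X_b))^2+\lambda\|f\|_K^2 .$$
The normalisation only rescales $\lambda$. Let $\bar f$ be $\hat f$ clipped to $[-1,1]$. Clipping cannot increase the error, so our lower bounds also apply to $\hat f$. Our upper bounds apply to $\hat f$ whenever $n\lambda\ge1$.

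**The target class.** Write $k_{1,S}=\prod_{i\in S}k_1(x_i,y_i)$. As in [1], let
$$\|f\|_{(d)}^2=\min\Big\{\sum_{|S|=d}\|f_S\|^2_{k_{1,S}}:\ f=\sum_{|S|=d}f_S\Big\}.$$
This is the RKHS norm of the kernel $\sum_Sk_{1,S}$. Let $\mathcal P_d$ be the set of laws of $(X,Y)$ with $\|f_*\|_{(d)}\le1$. The law of $X$ is unrestricted. We study
$$W_m(h,\lambda)=\sup_{P\in\mathcal P_d}\mathbb E\|\bar f-f_*\|^2_{L_2(P_X)} .$$

**Two scales.** Put
$$q=\mathbb E\min(1,\omega^2),\qquad v=h^{-2\nu},\qquad \theta=\frac1{2\nu+1}.$$
Roughly, $q$ is the weight that $k_h$ gives to a linear effect, and $v$ is the weight it gives to a general effect. For $h\ge1$, integration gives
$$q\asymp h^{-2\nu}\ \ (\nu<1),\qquad q\asymp h^{-2}\log(eh)\ \ (\nu=1),\qquad q\asymp h^{-2}\ \ (\nu>1\text{ or Gaussian}).\tag{1}$$

The symbols $c,C,\lesssim,\asymp$ involve constants independent of $n,D,h,\lambda$. In Theorem 3 and its proof they are also independent of $m$.

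## 3 SALSA with a Superfluous Order

### 3.1 Fixed Order

For $1\le a\le m$, let $z_a=vq^{a-1}/(\lambda D^a)$. Define
$$\mathcal N(h,\lambda)=\max_{0\le a\le m}\min\Big\{D^a,\frac{q^a}\lambda\Big\}+\max_{1\le a\le m}D^a\min\{z_a,z_a^\theta\},$$
$$B(h,\lambda)=\min\Big\{1,\ \lambda\Big(\frac Dv\Big)^d+\frac{\mathcal N(h,\lambda)}n\Big\}.$$
The first term of $\mathcal N$ counts products of $a$ linear effects. The second counts products in which one factor oscillates.

**Theorem 1.** *Fix $\nu>0$ and $1\le d\le m$. For all $D\ge\max(m,2)$, $n\ge C$, $h\ge1$ and $\lambda>0$,*
$$\frac{B(h,\lambda)}{\log^{2m}n}\ \lesssim\ W_m(h,\lambda)\ \lesssim\ B(h,\lambda)\log^{2m}n .$$
*For $h<1$ the lower bound holds with $B(1,\lambda)$, so narrower bandwidths do not help.*

The proof is in Appendix A. Optimising over both tuning parameters gives the following result, proved in Appendix B.

**Theorem 2.** *In the setting of Theorem 1, let*
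$$\kappa=d+\frac{2\nu}{2\nu+1}\min\{m-d,\ (\nu-1)_+(d-1)\},$$
*and suppose $n/\log^{2m}n\ge CD^{m+(2\nu+1)(m-\kappa)}$. Then, up to constants and powers of $\log n$,*
$$\inf_{h,\lambda>0}W_m(h,\lambda)\ =\ \Big(\frac{D^\kappa}n\Big)^{\frac{2\nu+1}{2\nu+2}}.$$
*Moreover, there is a single $P\in\mathcal P_d$, with $X$ uniform on the cube, for which the lower bound holds for every $h\ge1$ and $\lambda>0$.*

At the correct order, the factor $D^{2d}$ of [1] improves to $D^{d(2\nu+1)/(2\nu+2)}$ and no further. Overshooting is free if $\nu\le1$ or $d=1$. Otherwise it has a polynomial price. For example, take a second-order target and the Matérn-$5/2$ kernel.

| Fitted order $m$ | 2 | 3 | 4 or more |
|---|---|---|---|
| Exponent $\kappa$ | $2$ | $17/6$ | $13/4$ |

The penalty arises because $v\ll q$ when $\nu>1$. Widening the bandwidth damps the unwanted products of linear effects, but it damps each factor of a true interaction faster.

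### 3.2 Growing Order

We now allow $m$ to grow and ask only for constant accuracy. We treat two settings together. In both, $x^\beta=x_1^{\beta_1}\cdots x_d^{\beta_d}$.

- **Matérn, $\nu\neq1$.** Let $\mathcal Q=\mathcal P_d$, $s=\max(\nu,1)\,d$ and $\beta_i=\lceil\nu\rceil+1$. Fix $\rho\in(0,1/2]$ with $\|\rho x^\beta\|_{k_{1,[d]}}\le1$.
- **Gaussian.** Fix positive integers $\beta_1,\dots,\beta_d$. Let $s=\sum_i\beta_i$ and $\rho=1/2$. Let $\mathcal Q$ contain all laws with $f_*=\rho x^\beta$.

**Theorem 3.** *Let $d\le m\le D$ and $N_0=D^dm^{s-d}$.*

*(a) For each $\epsilon>0$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon N_0$, some pair $(h,\lambda)$ gives $\mathbb E\|\bar f-f_*\|_2^2\le\epsilon$ for every $P\in\mathcal Q$.*

*(b) Suppose $s>d$ and $m\ge a:=\lfloor s\rfloor$. Let $X$ be uniform and $f_*=\rho x^\beta$, with or without noise. If*
$$n\le\min\{cN_0,\ D^a/\log^{4a+2}D\},$$
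*then for each $h>0$, with probability at least $1-C/\sqrt{\log D}$, we have $\inf_{\lambda>0}\|\bar f-f_*\|_2^2\ge c$.*

The proof is in Appendix C. For $m\ge a$, the two parts match up to constants whenever $N_0\le D^a/\log^{4a+2}D$. If $s>d$ is an integer, this covers every $m$ from $s$ to $D/\mathrm{polylog}\,D$, and they match up to logarithms for larger $m$.

For the Gaussian kernel, each variable in a monomial costs a factor $D$ and each repeated power costs a factor $m$. At $m=D$ this becomes the familiar polynomial barrier $D^s$.

### 3.3 Practical Considerations

The penalty in Theorem 2 disappears if the kernel is flattened by mixing it with a constant, because then $q\asymp v$. Weights of this kind are classical in numerical integration [15] and are related to the per-order variances of [2].

**Proposition 4.** *Fix $\nu$ and $m$, and use the base kernel $1-\gamma+\gamma k_1$ with $\gamma=D^{-2\nu}/2$. For every $d\le m$ and $n\ge2$, some $\lambda$ gives*
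$$\sup_{P\in\mathcal P_d}\mathbb E\|\bar f-f_*\|_2^2\lesssim(D^d/n)^{\frac{2\nu+1}{2\nu+2}}\log^{2m}n .$$

The resulting kernel is still an ESP, and it does not depend on $d$. The proof is in Appendix B.

## 4 Conclusion

For a fixed fitted order, overshooting costs only a constant at the onset of learning. At high accuracy it multiplies the required sample size by $D^{\kappa-d}$, and tuning the bandwidth and ridge cannot avoid this.

Our results use one bandwidth for all coordinates. The tuning parameters do not depend on the sample, except for $\lambda$ in Theorem 3(b). We have not determined the full learning curve for growing $m$.

## Appendix A. Proof of Theorem 1

### A.1 Set up

We write $k\succeq k'$ if $k-k'$ is positive semidefinite. We use the standard rules for sums, products and inclusions of RKHSs [16]. In particular, if $g=\mathbb E_Ug_U$, then $\|g\|_K^2\le\mathbb E_U\|g_U\|^2$, where $g_U$ is measured in the product space on $U$.

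The RKHS of $k_1$ is the Sobolev space $H^{\nu+1/2}[-1,1]$. It is a Banach algebra, and $\|\sin(\pi jx)\|_{k_1}^2\lesssim j^{2\nu+1}$. Put $p=\lceil\nu\rceil+1$.

Let $h\ge1$. The density of $\omega$ is at most $Cv|\omega|^{-2\nu-1}$ and at least $v$ times that of $\omega_0$. The constant $1$ is the restriction of $\zeta(x/h)$ for a fixed smooth bump $\zeta$, and the norm of $\zeta(x/h)$ on $\mathbb R$ does not depend on $h$. Hence
$$k_h\succeq vk_1,\qquad k_h\succeq c,\qquad v\lesssim q\asymp q_0:=\mathbb E[\omega^2;|\omega|\le1].\tag{2}$$
The odd function $\chi(x)=q_0^{-1}\mathbb E[\omega\sin(\omega x);|\omega|\le1]$ satisfies
$$|x|\sin1\le|\chi(x)|\le|x|,\qquad\|\chi\|_{k_h}^2\lesssim1/q.\tag{3}$$

Add an independent test point $X_0$ and write $\hat f(X_0)=\sum_{b=1}^nw_bY_b$. Let $\mathbf K_+$ be the kernel matrix of all $n+1$ points. Put
$$\mathbf H=\mathbf K_+(\mathbf K_++n\lambda I)^{-1},\qquad \mathcal E=\{\mathbf H_{00}\le1/2\}.$$
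Let $\bar{\mathcal N}(\lambda)$ be the supremum of $\operatorname{tr}\mathbf H$ over all configurations of points.

We use three lemmas, proved at the end of this appendix.

**Lemma 5.** *For any kernel, $\mathbb P(\mathcal E^c)\le2\bar{\mathcal N}/n$ and $\mathbb E\,1_{\mathcal E}|w|^2\le4\bar{\mathcal N}/n$. For bounded $f$ and any $g$ in the RKHS,*
$$\mathbb E\,1_{\mathcal E}\Big(f(X_0)-\sum_bw_bf(X_b)\Big)^2\le4\big(\|f-g\|_2^2+\lambda\|g\|_K^2\big).$$

**Lemma 6.** *For fixed $m$ and $h\ge1$, we have $\bar{\mathcal N}\lesssim\mathcal N\log^{2m}(e+\mathcal N)$.*

For the lower bounds we take $Y=f_*(X)+\xi/2$, where $|f_*|\le1/2$ and $\xi$ is an independent random sign. Then
$$|\bar f-f_*|\ge\min\{|\hat f-f_*|,1/2\}.\tag{4}$$

**Lemma 7.** *For every $c_1>0$ there is $c_2>0$ with the following property. Let $\psi_1,\dots,\psi_N$ be orthogonal in $L_2(P_X)$, with $|\psi_j|\le1$ almost surely and $\|\psi_j\|_2^2\ge c_1$. Suppose $\lambda'\|\psi_j\|_K^2\le c_2$ for all $j$, and $\bar{\mathcal N}(\lambda')\le c_2n$. Then for every $\lambda\le\lambda'$ the risk is $\gtrsim\min(1,N/n)$.*

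### A.2 Upper Bound

The noise has conditional variance at most $1$, and the clipped error is at most $2$. So Lemma 5 gives, for every $g$,
$$\mathbb E\|\bar f-f_*\|_2^2\le4\|f_*-g\|_2^2+4\lambda\|g\|_K^2+12\bar{\mathcal N}/n.\tag{5}$$
If $n\lambda\ge1$, then $\mathbf H_{00}\le1/(1+n\lambda)\le1/2$ and clipping is unnecessary.

By (2), $\prod_{i\in U}k_h\succeq cv^dk_{1,S}$ for each $d$-set $S\subseteq U$. Averaging over $S$ and $U$ gives
$$K\succeq c(v/D)^d\sum_Sk_{1,S}.$$
Thus $\|f_*\|_K^2\lesssim(D/v)^d$. Take $g=f_*$ in (5) and apply Lemma 6. When $B=1$ the bound is trivial.

### A.3 Lower Bound: Bias

Let $\nabla$ be the product, over $i\le d$, of forward differences in $x_i$ of order $\beta_i\ge1$ and step $\eta_i\le1/\beta_i$. It is defined on $\mathcal X_0=[-1,0]^d\times[-1,1]^{D-d}$. In this subsection, $L_2$ norms and operator norms refer to the uniform law, restricted to $\mathcal X_0$ where needed.

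The squared norm of the map $g\mapsto\nabla g$ from the RKHS to $L_2$ equals the operator norm of the kernel $\nabla_x\nabla_yK$. Only sets $U\supseteq[d]$ contribute to this kernel. Therefore
$$\|\nabla g\|_2^2\le\|g\|_K^2\Big(\frac mD\Big)^d\|k_h\|_{\rm op}^{m-d}\prod_{i\le d}\|k^{(i)}\|_{\rm op},\tag{6}$$
where the spectral density of $k^{(i)}$ is $|e^{\mathrm i\omega\eta_i}-1|^{2\beta_i}$ times the density of $\omega$. The norm $\|k^{(i)}\|_{\rm op}$ is at most the integral of this spectral density, and at most $\pi$ times its supremum. Also $\|k_h\|_{\rm op}\le1$.

We will use the following observation twice.

> $(*)$ Suppose $|\nabla f_*|\gtrsim\rho$ on a set of measure $\gtrsim1$, and $\|\nabla g\|_2\le c\rho$ with $c$ small enough. Then $|g-f_*|\gtrsim\rho$ on a set of measure $\gtrsim1$.

Indeed, Markov's inequality gives this conclusion for $\nabla(g-f_*)$. That function is a combination of boundedly many translates of $g-f_*$ with bounded coefficients.

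Now take all $\beta_i=p$, $\eta_1=1/L$ for an integer $L\ge p$, and $\eta_2=\dots=\eta_d=1/p$. Let
$$f_*(x)=\rho\prod_{i\le d}\sin(\pi x_i/\eta_i),\qquad\rho=cL^{-\nu-1/2}.\tag{7}$$
Then $\|f_*\|_{(d)}\le1$, $|f_*|\le1/2$ and $\nabla f_*=(-2)^{pd}f_*$. Let $X$ be uniform with probability $\alpha$, and $0$ otherwise.

Let $g$ be the fit to the noiseless labels. Comparing its objective with that of the zero function gives $\mathbb E\|g\|_K^2\le\alpha\rho^2/\lambda$. By (6),
$$\mathbb E\|\nabla g\|_2^2\lesssim\frac{\alpha\rho^2\,\Gamma}{\lambda D^d}.$$
We may always take $\Gamma=1$. For $h\ge1$ we may take $\Gamma=v^dL^{-2\nu-1}$, because $2p\ge2\nu+1$.

If $\alpha\Gamma\le c\lambda D^d$, then $(*)$ applies with probability at least $1/2$. Given the covariates, $\hat f(x)-g(x)$ is a symmetric random variable. Together with (4), this shows that
$$\alpha\Gamma\le c\lambda D^d\quad\Longrightarrow\quad\mathbb E\|\bar f-f_*\|^2_{L_2(P_X)}\gtrsim\alpha L^{-2\nu-1}.\tag{8}$$

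For $h\ge1$, take $\alpha=1$ and the smallest admissible $L$. This gives $W_m\gtrsim\min\{1,\lambda(D/v)^d\}$. For $h<1$, take $L=p$ and $\alpha=\min(1,c\lambda D^d)$. This gives $W_m\gtrsim\min\{1,\lambda D^d\}$.

### A.4 Lower Bound: Variance

Let $h\ge1$. By A.3 we may assume that $\lambda$ is below a small constant. The function $\mathcal N(h,\cdot)$ is continuous, nonincreasing and tends to $0$. Choose $\lambda'\ge\lambda$ so that
$$\mathcal N':=\mathcal N(h,\lambda')=\min\{\mathcal N(h,\lambda),\ cn/\log^{2m}n\},$$
with $\lambda'=\lambda$ when possible. Lemma 6 gives $\bar{\mathcal N}(\lambda')\le c_2n$. It remains to supply Lemma 7 with $N\gtrsim\mathcal N'$ functions.

If $\mathcal N'$ is below a large constant, then $\lambda'=\lambda$ because $n\ge C$, and $\psi_1=1$ suffices. Assume from now on that $\mathcal N'$ is large.

Split $[D]$ into $M$ groups, each of size at least $D/(2M)$. Let all coordinates in group $l$ equal $u_l$, where $u_1,\dots,u_M$ are independent and uniform on $[-1,1]$. The choice $M=D$ is the uniform design.

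For $T\subseteq[M]$ with $|T|=a\le m$, the set $U$ meets every group in $T$ with probability at least $(2M)^{-a}$. Average over these $U$ and use $k_h\succeq c$ on the unused coordinates. This shows that, on the support of $X$, the product $\prod_{l\in T}g_l(u_l)$ agrees with a function of squared $K$-norm
$$\lesssim M^a\prod_{l\in T}\|g_l\|_{k_h}^2.\tag{9}$$

Evaluate $z_a$ at $\lambda'$. Since $v\lesssim q$, a term in the second maximum of $\mathcal N'$ with $z_a=O(1)$ is dominated by the first maximum. So one of the following two cases holds for some $a\ge1$.

*Case 1: $\mathcal N'\lesssim\min\{D^a,q^a/\lambda'\}$.* Take $M=\lfloor\min\{D,cq\lambda'^{-1/a}\}\rfloor$, which is at least $a$. Use the $\binom Ma\gtrsim\mathcal N'$ functions $\prod_{l\in T}\chi(u_l)$ with $|T|=a$.

*Case 2: $\mathcal N'\lesssim D^az_a^\theta$ and $z_a$ is large.* Take $M=D$ and use the $\gtrsim D^az_a^\theta$ functions
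$$\sin(\pi jx_{\min T})\prod_{i\in T\setminus\{\min T\}}\chi(x_i),\qquad|T|=a,\quad1\le j\le cz_a^\theta .$$

In both cases the functions are orthogonal, by parity and the orthogonality of sines. They are bounded by $1$ and have $L_2$ norm $\gtrsim1$. By (2), (3) and (9), they satisfy $\lambda'\|\psi\|_K^2\le c_2$ once $c$ is small. Lemma 7 with $f_*=0$ gives $W_m\gtrsim\mathcal N'/n$.

For $h<1$, keep $f_*=0$ and multiply the covariates by $h$. This reproduces the problem at bandwidth $1$ exactly. Combining these bounds with A.3 proves Theorem 1. ∎

### Proofs of Technical Lemmas

**Proof of Lemma 5.** The leave-one-out identity for ridge regression is $w_b=\mathbf H_{0b}/(1-\mathbf H_{00})$. By exchangeability, $\mathbb E\mathbf H_{00}\le\bar{\mathcal N}/n$. Markov's inequality gives the first claim. The second follows because $|w|^2\le4(\mathbf H^2)_{00}\le4\mathbf H_{00}$ on $\mathcal E$.

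Let $\mathbf f$ and $\mathbf g$ be the vectors of values at the $n+1$ points. The residual in the last claim equals $((I-\mathbf H)\mathbf f)_0/(1-\mathbf H_{00})$, and
$$|(I-\mathbf H)\mathbf f|^2\le\mathbf f^\top(I-\mathbf H)\mathbf f=\min_g\big\{|\mathbf f-\mathbf g|^2+n\lambda\|g\|_K^2\big\}.$$
Take expectations and use exchangeability again. ∎

**Proof of Lemma 6.** We have $K(x,y)=\mathbb EZ(x)\overline{Z(y)}$, where $Z(x)=\prod_{i\in U}e^{\mathrm i\omega_ix_i}$ and the $\omega_i$ are independent copies of $\omega$.

Suppose $Z'$ is a random function in a fixed space $V$. Let $Q$ be the projection onto the orthogonal complement of the evaluation vectors of $V$. Then
$$\operatorname{tr}\mathbf H\le\dim V+\frac{\operatorname{tr}(Q\mathbf K_+Q)}{n\lambda}\le\dim V+\frac2\lambda\sup_x\mathbb E|Z(x)-Z'(x)|^2.\tag{10}$$

Cut $[-1,1]$ into $2^r$ equal cells. If $|\omega|\le2^r$, let $A_r$ be the piecewise Taylor polynomial of $e^{\mathrm i\omega x}$ of degree $p-1$ about the midpoints. Otherwise let $A_r=0$. Then $|e^{\mathrm i\omega x}-A_r|\le\min(1,|\omega|2^{-r})^p$, and this has second moment $\lesssim v2^{-2\nu r}$.

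Put $\delta_0=A_0-1$ and $\delta_r=A_r-A_{r-1}$. Then $e^{\mathrm i\omega x}=1+\sum_{r\ge0}\delta_r$, each $\delta_r$ lies in a fixed space of dimension $p2^r$, and
$$\mathbb E|\delta_0|^2\lesssim q,\qquad\mathbb E|\delta_r|^2\lesssim v2^{-2\nu r}\quad(r\ge1).$$
Expand
$$Z=\sum_{T\subseteq U}\ \sum_{(r_i)_{i\in T}}\ \prod_{i\in T}\delta_{r_i}(\omega_i,x_i).$$
There are only $2^m$ sets $T$. By the triangle inequality, we may treat each level $a=|T|$ separately in (10).

If $q^a/\lambda\le D^a$, omit the whole level from $Z'$, at a cost $\lesssim q^a/\lambda$. Otherwise, if $a=0$, keep it at cost $1$.

In the remaining case, keep the terms with $\sum_ir_i\le J$, where $J=\lceil\log_2\max(1,z_a^\theta)\rceil$. They lie in a space of dimension $\lesssim D^a2^J(J+1)^a$. Each omitted term has some $r_i\ge1$, so the sum of the omitted terms has second moment $\lesssim vq^{a-1}2^{-2\nu J}(J+1)^{2a}$. The total cost is
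$$\lesssim D^a\max(1,z_a^\theta)(J+1)^{2a}\lesssim\mathcal N\log^{2m}(e+\mathcal N).\qquad∎$$

**Proof of Lemma 7.** We have $w=(\mathbf K+n\lambda I)^{-1}(K(X_b,X_0))_b$, where $\mathbf K$ is the training kernel matrix. So $|w|$ is nonincreasing in $\lambda$, and it suffices to bound it from below at $\lambda'$.

Let $\Pi(x,y)=\sum_j\psi_j(x)\psi_j(y)$ and $e_j=\psi_j(X_0)-\sum_bw_b\psi_j(X_b)$. Then
$$\Pi(X_0,X_0)\le\sum_j|e_j|+|w|\Big(\sum_b\Pi(X_0,X_b)^2\Big)^{1/2}.$$
The left side is at most $N$ and has mean at least $c_1N$. So it is at least $c_1N/2$ with probability at least $c_1/2$.

Lemma 5 gives $\mathbb P(\mathcal E^c)\le2c_2$ and $\mathbb E1_{\mathcal E}\sum_j|e_j|\le2N\sqrt{c_2}$. Orthogonality gives $\mathbb E\sum_b\Pi(X_0,X_b)^2\le nN$. For small $c_2$, Markov's inequality shows that, with probability at least $c_1/4$,
$$\Pi(X_0,X_0)\ge\frac{c_1N}2,\qquad\sum_j|e_j|\le\frac{c_1N}4,\qquad\sum_b\Pi(X_0,X_b)^2\le\frac{8nN}{c_1}.$$
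On this event $|w|^2\gtrsim N/n$.

Given the covariates, $\sum_bw_b\xi_b$ is symmetric. By the Paley–Zygmund inequality, with probability at least $3/32$ it has modulus at least $|w|/2$ and the same sign as the conditional bias. Now apply (4). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 4

**Proof of Theorem 2.** By Theorem 1, it suffices to minimise $B$ over $h\ge1$ and $\lambda>0$. Substitute $\epsilon=\lambda(D/v)^d$. Since $1-\theta=2\nu\theta$,
$$\max_{1\le a\le m}D^az_a^\theta=\epsilon^{-\theta}F(h),\qquad F(h)=D\Big[(D/v)^{d-1}\max(1,D^{2\nu}q)^{m-1}\Big]^\theta .$$
The definition of $\mathcal N$ gives
$$|\mathcal N-\epsilon^{-\theta}F(h)|\le D^m.\tag{11}$$

Let $\bar\nu=\max(\nu,1)$, and write $q=q|_{h=1}\,D^{-u}$ with $u\ge0$. For $\nu\ne1$, (1) gives $v\asymp q^{\bar\nu}$. So $F$ is, up to constants, $D$ raised to the power
$$1+\theta\big[(d-1)(1+\bar\nu u)+(m-1)(2\nu-u)_+\big].$$
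This exponent is affine on $[0,2\nu]$ and nondecreasing afterwards. At $u=0$ it equals $d+2\nu\theta(m-d)$. At $u=2\nu$ it equals $d+2\nu\theta(\bar\nu-1)(d-1)$. Hence $\inf_hF\asymp D^\kappa$.

For $\nu=1$, the inequality $v\lesssim q$ gives the same lower bound on $F$. The choice $u=2$ attains it up to a power of $\log D$.

The minimum over $\epsilon$ of $\epsilon+D^\kappa\epsilon^{-\theta}/n$ is of order
$$\epsilon_*=(D^\kappa/n)^{1/(1+\theta)}.$$
The condition on $n$ ensures that $\epsilon_*\le1$ and that $n\epsilon_*$ exceeds a large multiple of $D^m$. So the error in (11) is negligible. Since $1/(1+\theta)=(2\nu+1)/(2\nu+2)$, the rate follows.

For the last claim, take the uniform design and the target (7), with the smallest $L\ge p$ such that $L^{-2\nu-1}\le c\epsilon_*$.

If $\epsilon\ge\epsilon_*$, then (8) gives risk $\gtrsim\epsilon_*$. If $\epsilon<\epsilon_*$, then (11) gives $\mathcal N\gtrsim n\epsilon_*$. The quantity $\mathcal N'$ of A.4 then exceeds a large multiple of $D^m$, so Case 2 applies. That case uses the uniform design, and Lemma 7 allows any target bounded by $1/2$. The risk is therefore $\gtrsim\epsilon_*/\log^{2m}n$. ∎

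**Proof of Proposition 4.** The new base kernel corresponds to $\omega=\omega_0$ with probability $\gamma$, and $\omega=0$ otherwise. Both (2) and the moment bounds in Lemma 6 hold with $v=\gamma\asymp q$. So A.2 applies unchanged.

Since $\min(x,y)\le x^{1-\theta}y^\theta$, every term of $\mathcal N$ is $\lesssim\lambda^{-\theta}(D^{2\nu}\gamma)^{a\theta}\le\lambda^{-\theta}$. The risk is thus
$$\lesssim\big(\lambda D^{d/\theta}+\lambda^{-\theta}/n\big)\log^{2m}n .$$
Balancing the two terms gives the claim. ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix, $t=mq$.

### C.1 Upper Bound

Choose $h\ge1$ so that $t$ is a small constant depending on $\epsilon$. We construct $g$ with $|g-f_*|\le2t$ almost surely and $\|g\|_K^2\le C_tN_0$. Since $K(x,x)=1$, we have $\bar{\mathcal N}\le2/\lambda$. Then (5) bounds the risk by
$$16t^2+4C_t\lambda N_0+\frac{24}{n\lambda},$$
and $\lambda=(nN_0)^{-1/2}$ proves (a).

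Let $\varphi=k_h(\cdot,0)$ and $\Phi_V(x)=\prod_{i\in V}\varphi(x_i)$. Since $1-2q\le\varphi\le1$, we have $1-2t\le\Phi_V\le1$ whenever $|V|\le m$.

*Gaussian kernel.* The function $x^j\varphi$ has squared norm $j!h^{2j}$. Take $g=f_*\,\mathbb E[\Phi_U\mid U\supseteq[d]]$. Then $\|g\|_K^2\lesssim(D/m)^dh^{2s}\le C_tN_0$.

*Matérn kernel.* Take $g=f_*\Omega$, where $\Omega=\mathbb E\Phi_{U'}$ and $U'$ is a uniform $(m-d)$-subset of $[D]$.

The kernel $k'=k_h-\varphi\otimes\varphi$ reproduces the functions in the RKHS of $k_h$ that vanish at $0$. Splitting $f=f(0)+(f-f(0))$ and using (2) gives $k_1\preceq C(1+k'/v)$. We also have $v\lesssim1/m$ and $k_h\succeq c$. Hence
$$k_h\succeq\Big(1-\frac1{2m}\Big)\Big(\varphi\otimes\varphi+\frac cm+cvk_1\Big).$$

For $|S|=d$ and $0\le j\le\min(d,m-d)$, let $R_{S,j}$ be the average of $\Phi_V\otimes\Phi_V$ over sets $V\subseteq S^c$ of size $m-d-j$. Multiply the last display over $i\in U$ and average over $U$. Keep only the terms with $d$ factors $k_1$ and $j$ constant factors. Since $\binom{m-d}jm^{-j}\gtrsim1$,
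$$K\succeq c\Big(\frac{vm}D\Big)^d\sum_Sk_{1,S}\sum_jR_{S,j}.\tag{12}$$

Next, $\varphi$ is bounded in $H^{\nu+1/2}[-1,1]$ uniformly in $h\ge1$. Indeed, its part with frequencies $|\omega|\le1$ has all derivatives bounded by $1$, and the rest has Fourier transform $O(|\omega|^{-2\nu-1})$. The algebra property gives $(\varphi\otimes\varphi)k_1\preceq Ck_1$.

By Jensen's inequality, $\Omega\otimes\Omega\preceq\mathbb E\,\Phi_{U'}\otimes\Phi_{U'}$. Conditioning on $U'\cap S$ therefore gives
$$(\Omega\otimes\Omega)\,k_{1,S}\preceq Ck_{1,S}\sum_jR_{S,j}.$$
Sum over $S$ and compare with (12). This yields $\|g\|_K^2\lesssim(D/(mv))^d$, which is at most $C_tN_0$ by (1). ∎

### C.2 Lower Bound

Both base kernels are nonnegative and decrease with $|x-y|$. For all $h>0$,
$$1-k_h(x,y)\gtrsim q\qquad\text{when }|x-y|\ge1/2.\tag{13}$$
For $h\ge1$ this follows from $q_0\asymp q$. For $h<1$ it follows from monotonicity. The Schur test now gives $\|k_h\|_{\rm op}\le1-cq$.

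**Lemma 8.** *Fix $a\ge1$. Let $X$ be uniform, $m\ge a$, $h>0$ and $n\le D^a/\log^{4a+2}D$. With probability at least $1-C/\sqrt{\log D}$,*
$$\lambda_{\min}(\mathbf K)\gtrsim\min(1,t)^a .$$

On this event, for every $\lambda>0$ and all labels in $[-1,1]$,
$$\|\hat f\|_K^2=Y^\top\mathbf K(\mathbf K+n\lambda I)^{-2}Y\lesssim n/\min(1,t)^a.$$

Apply (6) with orders $\beta_i$ and steps $1/\beta_i$. We have
$$\prod_i\|k^{(i)}\|_{\rm op}\lesssim\prod_i\mathbb E\min(1,|\omega|)^{2\beta_i}\lesssim q^s.$$
For $h\ge1$ this follows from (1), since $s>d$ forces $\nu>1$ in the Matérn case. For $h<1$ it holds because $q\asymp1$. Since $a\le s$,
$$\|\nabla\hat f\|_2^2\lesssim\frac n{\min(1,t)^a}\Big(\frac mD\Big)^dq^se^{-ct}=\frac n{N_0}\cdot\frac{t^se^{-ct}}{\min(1,t)^a}\lesssim\frac n{N_0}.$$
On the other hand, $\nabla f_*$ is a nonzero constant. For $n\le cN_0$, observation $(*)$ and (4) prove (b). ∎

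### Proof of Lemma 8

We may assume that $D$ is large. Put $\Lambda=\log^2D$.

*The case $t>\Lambda$.* With probability at least $1-n^2e^{-cD}$, every two sample points differ by at least $1/2$ in at least $D/4$ coordinates. By Maclaurin's inequality and (13), every off-diagonal entry of $\mathbf K$ is then at most $(1-cq)^m\le e^{-c\Lambda}$. The diagonal entries equal $1$, so $\lambda_{\min}(\mathbf K)\ge1/2$.

*The case $t\le\Lambda$.* Split $k_h=k^e+k^o$, where $k^e=\mathbb E\cos(\omega x)\cos(\omega y)$ and $k^o=\mathbb E\sin(\omega x)\sin(\omega y)$. Then $K=\sum_TK_T$, with positive semidefinite terms
$$K_T=\mathbb E_U\,1_{T\subseteq U}\prod_{i\in T}k^o(x_i,y_i)\prod_{i\in U\setminus T}k^e(x_i,y_i).$$
The numbers $K_T(x,x)$ form the law of a random set $\mathcal T$. It is obtained by keeping each $i\in U$ independently with probability $k^o(x_i,x_i)\le q$. In particular, $\mathbb P(\mathcal T\supseteq T)\le(t/D)^{|T|}$.

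Let $G=\min(1,t)^{-a}\sum_{|T|\ge a}K_T$. It suffices to bound the smallest eigenvalue of the Gram matrix of $G$ below by a constant. We need three facts.

**(i) Diagonal.** A union bound gives $G(x,x)\le\Lambda^a$.

Suppose at least $D/4$ coordinates satisfy $|x_i|\ge1/2$. This holds at all sample points with probability at least $1-ne^{-cD}$. On these coordinates, (13) gives $k^o(x_i,x_i)=(1-k_h(x_i,-x_i))/2\gtrsim q$.

Drawing $U$ one element at a time shows that $|\mathcal T|$ stochastically dominates a binomial variable with $\min(m,\lfloor D/8\rfloor)$ trials and success probability $cq$. Split the trials into $a$ nearly equal blocks and require a success in each. This gives $G(x,x)\gtrsim1$.

**(ii) Operator norm.** The operators $K_T$ have orthogonal ranges, by parity. Each has trace at most $(t/D)^{|T|}$. Hence $\|G\|_{\rm op}\le(\Lambda/D)^a$, and
$$\mathbb E\,G(x,X)^2\le G(x,x)\|G\|_{\rm op}\le\Lambda^{2a}D^{-a}.$$

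**(iii) Entries.** Fix $x$ and condition on all $|X_i|$. Then $G(x,X)$ is a mean-zero function of independent signs. Flipping sign $i$ negates exactly the terms with $i\in T$. These terms form a positive semidefinite kernel with diagonal at most $\Lambda^a/D$, so the change is at most $2\Lambda^a/D$. McDiarmid's inequality gives
$$\mathbb P\big(|G(x,X)|>D^{-1/4}\big)\le2\exp\big(-D^{1/2}/(2\Lambda^{2a})\big).$$

Let $\Delta$ be the off-diagonal part of the Gram matrix of $G$, and put $\delta=\mathbb E\|\Delta\|$. Splitting the indices at random into two sets gives $\delta\le4\mathbb E\|A\|$, where $A_{bb'}=G(X_b,X'_{b'})$ and $X'$ is an independent sample.

We use Rudelson's inequality in the form of [14, Theorem 5.48]. If an $n\times n$ matrix $A$ has independent rows $A_b$ with common second moment matrix $\Sigma$, then
$$\mathbb E\|A\|\le\sqrt{n\|\Sigma\|}+C\sqrt{\log(2n)\,\mathbb E\max_b|A_b|^2}.$$

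Apply this conditionally on $X'$. If $\mathbf G'$ is the Gram matrix of $G$ on $X'$, then $\Sigma\preceq\|G\|_{\rm op}\mathbf G'$. Moreover $\mathbb E\|\mathbf G'\|\le\Lambda^a+\delta$.

Given $X_b$, the quantity $|A_b|^2$ is a sum of $n$ independent terms. By (ii), its mean is at most $n\Lambda^{2a}D^{-a}\le\log^{-2}D$. By (iii), truncating the terms at $D^{-1/2}$ changes $\mathbb E\max_b|A_b|^2$ by a superpolynomially small amount. Bernstein's inequality and a union bound then give
$$\mathbb E\max_b|A_b|^2\lesssim\log^{-2}D+D^{-1/2}\log D .$$

Averaging over $X'$ with Jensen's inequality, we obtain
$$\delta\lesssim\frac{\sqrt{1+\delta}}{\log D}+\frac1{\sqrt{\log D}}.$$
Hence $\delta\lesssim1/\sqrt{\log D}$. Markov's inequality and (i) complete the proof. ∎
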